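# Model-X Variable Selection in Reinforcement Learning without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection in offline reinforcement learning must work with serially dependent data. Existing knockoff methods thin each trajectory until the retained transitions are nearly independent. Their guarantees therefore deteriorate with the mixing time, which can be exponential in the state dimension. We show that mixing can be replaced by an *innovation index* $\kappa$, which measures the noise that one variable receives in one step. Along any Markov trajectory, the $\kappa$th root of a product of Model-X e-values is again an e-value. This yields a procedure that recovers the minimal sufficient state from $T$ transitions with finite-sample error control and effective sample size $T/\kappa$, without mixing or stationarity. We also establish the limits of such inference. With an arbitrary statistic, the ordinary knockoff filter remains valid on about $\sqrt T$ transitions and no more. For a given noise channel on a finite alphabet, we find the exact optimal error exponent against i.i.d. alternatives. The formula shows that the factor $\kappa$ cannot be improved. Without noise or a mixing bound, a trajectory of any length carries only bounded evidence.

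*Keywords:* Reinforcement learning, Variable selection, Knockoffs, Hypercontractivity, Power analysis

## 1 Introduction

In applications of reinforcement learning (RL), the recorded state usually contains many variables that have no bearing on present or future rewards. Ma et al. (2023) formalized the task of removing them. They defined the minimal sufficient state of a Markov decision process (MDP) and estimated it by sequential knockoffs (SEEK). The appeal of this Model-X approach is that error control requires a model for the covariates only.

The main obstacle is serial dependence. SEEK applies each knockoff filter to every $K$th transition, where $K$ exceeds the mixing time of the entire state. This can be very costly. Suppose $d$ is odd, and each of $d$ binary variables independently copies the previous majority with probability $3/4$. Every variable is noisy, yet the majority changes with probability at most $e^{-d/8}$ per step. A trajectory of subexponential length does not contain even two nearly independent states. This is so whether or not these variables affect the reward.

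This paper determines what serial dependence costs in Model-X inference when no mixing rate is available. In the example above, the cost is at most a factor of 13 in sample size. Our contributions are as follows:

1. We prove an exact inequality that transfers Model-X evidence from independent observations to a Markov trajectory (Theorem 1).
2. We show that the knockoff filter controls the false discovery rate (FDR) without mixing, and we find how many transitions it can use (Theorem 2).
3. We give a procedure that uses all transitions and recovers the minimal sufficient state with finite-sample family-wise error control (Theorems 3 and 4).
4. We identify the best error exponent attainable by any test, at every signal strength (Theorem 5).

Table 1 summarizes these results.

**Table 1.** Effective sample size of one trajectory with $T$ transitions.

| What is known about the dependence | Method | Effective sample size |
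|---|---|---|
| A mixing rate | Knockoffs after thinning (earlier work) | $T/K$ per filter |
| An innovation index $\kappa$ | Knockoffs with an arbitrary statistic | $\sqrt T$ for fixed $d,\kappa$; sharp up to a logarithm |
| An innovation index $\kappa$ | Tempered products | $T/\kappa$; sharp constant |
| Neither | Any test | Bounded |

### 1.1 Related Work

Knockoffs were developed for independent observations (Barber and Candès, 2015; Candès et al., 2018). The closest work to ours is that of Ma et al. (2023) and Chi et al. (2021). Both subsample a $\beta$-mixing process, and both obtain FDR bounds with a remainder governed by the mixing coefficient. Recent conditional independence tests for time series also assume weak dependence (Shi and Shah, 2026). For independent observations, products of Model-X e-values were studied by Shaer et al. (2023) and Grünwald et al. (2024). Our scores are of their type. Our FDR proof uses the leave-one-out argument of Barber et al. (2020).

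Several results avoid mixing by using other structure, such as linear dynamics (Simchowitz et al., 2018) or reversibility (Chikina et al., 2017; Gaitonde et al., 2025). Liu et al. (2024) and Jayakumar et al. (2024) showed that slowly mixing reversible chains can have nearly correct local conditional distributions. That observation is a precursor of ours. We obtain exact bounds for the dependent observations themselves, under unknown and irreversible dynamics.

The proof of Theorem 1 is a conditional version of the hypercontractive checkerboard estimate of Guerra et al. (1975). The classical estimate assumes that the whole transition operator is hypercontractive, which forces rapid mixing. We assume this for one coordinate given the others. The underlying principle, that suitable additive functionals concentrate without a spectral gap, goes back to Kipnis and Varadhan (1986) and Wu (2000).

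Our lower bound uses three further ideas. The first is the duality between operator norms and entropy (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009). The second is to hide information in a continuous covariate (Shah and Peters, 2020). The third is the work reservoir from the thermodynamics of information (Bennett, 1982).

### 1.2 Organization of the Paper

Section 2 describes the model. Section 3 introduces the innovation index and the main inequality. Section 4 presents the selection procedure, and Section 5 gives the results on error control, power and optimality. All proofs are in the Supplementary Materials.

## 2 Preliminaries: Sufficient States and the Model-X Framework

We observe $N\ge1$ independent trajectories of an MDP, each with $T$ transitions $(\mathbf S_t,A_t,R_t,\mathbf S_{t+1})$, $0\le t<T$. The state has $d$ coordinates, the action space $\mathcal A$ is finite, and rewards are bounded. The behavior policy is Markov, so $(A_t,R_t,\mathbf S_{t+1})$ is independent of the earlier history given $\mathbf S_t$. We assume stationarity only where stated.

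**Definition 1** (Sufficient state; Ma et al., 2023). A set $G\subseteq[d]$ is *sufficient* if, for all $t$,
$$\mathbb E(R_t\mid\mathbf S_t,A_t)=\mathbb E(R_t\mid\mathbf S_{t,G},A_t)\quad\text{and}\quad \mathbf S_{t+1,G}\perp\!\!\!\perp\mathbf S_{t,G^c}\mid(\mathbf S_{t,G},A_t).$$
We write $G_{\rm M}$ for a sufficient set of minimal size.

When variable $j$ is under study, we write $X_t=S_{t,j}$ and $Z_t=\mathbf S_{t,-j}$. Let $\mathcal G_t$ be the $\sigma$-field generated by $Z_t$ and all states, actions and rewards before time $t$.

**Condition 1** (Model-X). For each $j$ and $t$, the conditional law $p_t(x\mid z,a)$ of $X_t$ given $(Z_t,A_t)$ is known.

This condition concerns a single time point. Section B.2 replaces it by a family of candidate laws. It allows one to build *scores* $\phi_t\ge0$ that satisfy $\mathbb E(\phi_t\mid Z_t)\le1$ when variable $j$ is irrelevant.

For independent observations, $\prod_t\phi_t$ has mean at most one, that is, it is an e-value. Along a trajectory, the usual martingale argument would need $\mathbb E(\phi_t\mid\mathcal G_t)\le1$. This fails because the history helps to predict $X_t$. Correcting for the history would require the unknown transition law.

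## 3 The Innovation Index and a Product Inequality

**Definition 2** (Innovation index). Let $\kappa\ge1$ and $s=(\kappa+1)/(2\kappa)$. Variable $j$ has *innovation index at most $\kappa$* if
$$\mathbb E\{(F_1F_2)^s\mid Z_t\}\le\{\mathbb E(F_1\mid Z_t)\,\mathbb E(F_2\mid Z_t)\}^s\tag{1}$$
for every $t$, every $\mathcal G_t$-measurable $F_1\ge0$ and every function $F_2\ge0$ of $\mathbf S_t$.

At $\kappa=1$, (1) says that $X_t$ is independent of the history given $Z_t$. As $\kappa\to\infty$, it becomes the Cauchy–Schwarz inequality. The following proposition gives concrete bounds.

**Proposition 1.** *Variable $j$ has innovation index at most $\kappa$ in each of the following cases, where $0\le\rho<1$.*

*(i) For each $t$, $x$ and value of $Z_t$, the conditional density of $X_t$ at $x$ given $\mathcal G_t$ varies with the history by a factor of at most $L$. Here $\kappa=1+2L(L-1)$.*

*(ii) $X_t$ is uniform on $\{-1,1\}$ given $Z_t$, and $|\mathbb E(X_t\mid\mathcal G_t)|\le\rho$. Here $\kappa=(1+\rho)/(1-\rho)$.*

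*(iii) The process is Gaussian and ${\rm Var}(X_t\mid\mathcal G_t)\ge(1-\rho^2){\rm Var}(X_t\mid Z_t)$. Here $\kappa=(1+\rho)/(1-\rho)$.*

Case (i) is a quantitative, coordinatewise form of the positivity that Ma et al. use to make $G_{\rm M}$ unique. Two examples show that the index can be small when mixing is arbitrarily slow.

**Majority dynamics.** In the example of Section 1, $L=3$, so $\kappa=13$ suffices for every $d$.

**Diffusion on a ring.** Let $d\ge3$ and let $\mathbf S_{t+1}=\mathbf B\mathbf S_t+N(0,I)$ be stationary, where $(\mathbf B\mathbf s)_j=(1-\varepsilon)(s_{j-1}+s_{j+1})/2$. The mixing time is at least of order $1/\varepsilon$. The stationary precision matrix is $I-\mathbf B^2$, so (iii) holds with $\rho^2=(\mathbf B^2)_{jj}<1/2$. Hence $\kappa=6$ suffices for every $d$ and $\varepsilon\in(0,1)$.

**Theorem 1** (Product inequality). *Suppose variable $j$ has innovation index at most $\kappa$. Let $\phi_t\ge0$ be any function of $(\mathbf S_t,A_t,R_t,\mathbf S_{t+1,-j})$ with $\mathbb E(\phi_t\mid Z_t)\le1$. Then, for every $T$,*
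$$\mathbb E\prod_{t=0}^{T-1}\phi_t^{1/\kappa}\le1.\tag{2}$$

By independence, (2) also holds for the product over all $NT$ transitions. There is no remainder term and no dependence on $d$. The other coordinates may be deterministic or may never mix.

The intuition is as follows. If $X_t$ departs from its conditional law, it holds information that $Z_t$ does not. Noise erases a fixed fraction of that information at every step. A lasting departure must therefore draw on a large reserve in the initial state, and large reserves are exponentially unlikely. Theorem 5 shows that this accounting is exact.

**Remark 1.** The Markov property is essential. If an unobserved coin fixes the bias of $X_t$ for a whole trajectory, then $X_t$ is noisy but (2) fails for large $T$.

## 4 Tempered SEEK

The procedure keeps the backward search of SEEK and replaces data splitting by tempering.

**Step 1: Scores.** A *rule* $(j,J,\phi,w)$ consists of:

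- a candidate variable $j$;
- a response set $J\subseteq[d]\setminus\{j\}$;
- scores $\phi_t\ge0$ that are functions of $(\mathbf S_t,A_t,R_t,\mathbf S_{t+1,J})$;
- a weight $w>0$.

The rule is *valid* if $\mathbb E(\phi_t\mid Z_t)\le1$ for all $t$ whenever some sufficient set contains $J$ but not $j$. Fix a list of valid rules whose weights sum to at most one. The list may be trained by any method on separate trajectories.

Under Condition 1, two constructions are available. A *covariance score* is
$$\phi_t=1+\big[u(\mathbf S_t,A_t)-\mathbb E\{u(\mathbf S_t,A_t)\mid Z_t,A_t\}\big]Y_t.\tag{3}$$
Here $Y_t=R_t$ and $J=\emptyset$, or $Y_t$ is a bounded function of $\mathbf S_{t+1,J}$. The function $u$ is scaled so that $\phi_t\ge0$. This score is valid because $\mathbb E(Y_t\mid\mathbf S_t,A_t)$ does not depend on $X_t$ under the null.

A *likelihood ratio score* is
$$\phi_t=\tilde p(X_t\mid Z_t,A_t,\mathbf S_{t+1,J})\,/\,p_t(X_t\mid Z_t,A_t),\tag{4}$$
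where $\tilde p$ is any working conditional density. This score is valid because $\mathbf S_{t+1,J}\perp\!\!\!\perp X_t\mid(Z_t,A_t)$ under the null.

**Step 2: Tempering.** Given a level $\alpha$, a rule *passes* if
$$\sum\log\phi_t\ge\kappa\log\frac1{\alpha w}.$$
Here and below, a sum without limits runs over all $NT$ transitions.

**Step 3: Iterative selection.** Start with $\widehat G=\emptyset$. While some passing rule has $J\subseteq\widehat G$ and $j\notin\widehat G$, add $j$ to $\widehat G$. This stops after at most $d$ additions.

## 5 Theoretical Results

### 5.1 FDR and Type-I Error

**Condition 2** (Innovation). Every state variable has innovation index at most $\kappa$.

We first study the ordinary knockoff filter. Fix a response $Y_t=R_t$ or $Y_t=S_{t+1,l}$. In the second case $l$ has already been selected, so it is not a candidate. A candidate $j$ is null if $Y_t\perp\!\!\!\perp X_t\mid(Z_t,A_t)$.

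Draw $n$ rows $(\mathbf S,A,Y)$ uniformly with replacement from the $NT$ transitions. Generate exact knockoffs independently for each row, conditionally on the action. Compute any statistics $W_j$ with the flip-sign property: swapping column $j$ with its knockoff negates $W_j$ and leaves the other statistics unchanged. Then select $\{j:W_j\ge\tau_+\}$, where $\tau_+$ is the smallest nonzero $\tau\in\{|W_k|\}$ such that
$$1+\#\{k:W_k\le-\tau\}\le q\,\#\{k:W_k\ge\tau\}.$$
If there is no such value, $\tau_+=\infty$.

**Theorem 2** (FDR). *(i) Suppose Condition 2 holds, the process is stationary, and $(\mathbf S,A,Y)$ takes finitely many values and has entropy $h$. Then*
$${\rm FDR}\le q\Big(1+2n\sqrt{\frac{\kappa dh}{NT}}\Big)^2.$$

*(ii) For every $q\in(0,1)$ and $T$, there is such an MDP with $\kappa=1$, $d=3\lceil1/q\rceil$ and $h\le d\log(2T+1)$ that has the following property. For any $n\ge2$ distinct time points of one trajectory, some flip-sign statistic gives ${\rm FDR}\ge1-dT/(n-1)^2$.*

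For binary variables, $h=O(d)$. Part (i) then needs a trajectory whose length is polynomial in $n$ and $d$, even if the mixing time is exponential. Part (ii) shows that the restriction $n\lesssim\sqrt T$ is unavoidable when the statistic is arbitrary. Tempered SEEK escapes it by using products of scores.

**Theorem 3** (Type-I error). *Under Conditions 1 and 2, tempered SEEK satisfies $\mathbb P(\widehat G\not\subseteq G)\le\alpha$ for every sufficient set $G$ and all $N,T,d$.*

In particular, both the family-wise error and the FDR of the final selection, relative to $G_{\rm M}$, are at most $\alpha$.

### 5.2 Power Analysis

A trajectory that does not mix may never visit the region where a variable matters. We therefore measure signal at the states that are visited. For a rule with $\mathbb E\phi_t^{-1/2}<\infty$, define
$$I(\phi)=-2\sum\log\mathbb E(\phi_t^{-1/2}\mid Z_t,A_t).$$
For (4) with the correct $\tilde p$, this is a sum of conditional Rényi divergences of order $1/2$. Let $d_0=|G_{\rm M}|$.

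**Condition 3** (Signal strength). The elements of $G_{\rm M}$ can be ordered as $j_1,\dots,j_{d_0}$ so that the list contains rules $(j_i,J_i,\phi^{(i)},w_i)$ with $J_i\subseteq\{j_1,\dots,j_{i-1}\}$. With probability at least $1-\delta$,
$$I(\phi^{(i)})\ge\kappa\log\frac{d_0^2}{\alpha w_i\delta^2}\qquad\text{for all }i.$$

**Theorem 4** (Exact recovery). *Under Conditions 1 to 3, $\mathbb P(\widehat G=G_{\rm M})\ge1-\alpha-2\delta$.*

Dependence enters only through the factor $\kappa$. For comparison with Ma et al., consider their linear system, with states and rewards in $[-1,1]$. Write $Y_{t,l}=S_{t+1,l}$ for $l\le d$ and $Y_{t,d+1}=R_t$, and suppose
$$\mathbb E(Y_{t,l}\mid\mathbf S_t,A_t=a)=\sum_jB^{(a)}_{j,l}S_{t,j}.$$
Let $NT\ge2$ and $m=\lceil\log_2NT\rceil$. Use the scores (3) with $u=\lambda S_j\mathbb I(A=a)$, for all $j\ne l$, all $a$ and all $\lambda\in\{\pm2^{-2},\dots,\pm2^{-m-1}\}$. Give each rule the weight $w=1/(2m|\mathcal A|d^2)$.

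**Corollary 1.** *Assume Conditions 1 and 2. Suppose that, with probability at least $1-\alpha$,*
$$\sum\mathbb I(A_t=a){\rm Var}(S_{t,j}\mid\mathbf S_{t,-j},A_t)\ge v_0NT\quad\text{for all }j\in G_{\rm M},\ a\in\mathcal A,$$
*where $v_0\in(0,1]$. Suppose also that*
$$\theta_0:=\sqrt{\frac{48\kappa\log\{1/(\alpha w)\}}{v_0NT}}\le1.$$
*If every $j\in G_{\rm M}$ has a path within $G_{\rm M}$ to the reward whose edges $i\to l$ satisfy $\max_a|B^{(a)}_{i,l}|\ge\theta_0$, then $\mathbb P(\widehat G=G_{\rm M})\ge1-3\alpha$.*

The corresponding threshold of Ma et al. has $K$ times the maximal in-degree in place of $\kappa$.

### 5.3 Optimality

We now ask how much evidence any test can extract. Take $N=1$, a single action, finitely many reward values, and states $(X,Z)\in\mathcal X\times[0,1)^2$ with $\mathcal X$ finite. The stationary law is known to be $p\otimes{\rm Uniform}$.

The noise is described by an invertible stochastic matrix $\Gamma$. Given $\mathbf S_t$, an arbitrary time-homogeneous mechanism produces $R_t$, $Z_{t+1}$ and an unobserved $U_{t+1}\in\mathcal X$. Then $X_{t+1}$ is drawn from $\Gamma(U_{t+1},\cdot)$. We assume $p=\pi\Gamma$ for a positive probability vector $\pi$.

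The null hypothesis consists of all such stationary MDPs with $R_t\perp\!\!\!\perp X_t\mid Z_t$. Under the alternative, the triples $(X_t,Z_t,R_t)$ are i.i.d. The pair $(X_t,R_t)$ has a non-product law $\mu$ and is independent of $Z_t$. If the observations were known to be independent, the best error exponent would be the mutual information of $\mu$.

For $1<r<\infty$ and $g:\mathcal X\to\mathbb R$, define
$$\Lambda_r(g)=\log\sup_{f\ge0,\ f\ne0}\frac{\|\Gamma(e^gf)\|_{L^r(\pi)}}{\|f\|_{L^r(p)}}.$$
Taking the supremum over $r$ and all functions $g(x,y)$, set
$$\mathcal I_\Gamma(\mu)=\sup_{r,g}\ \sum_{x,y}\mu(x,y)\{g(x,y)-\Lambda_r(g(\cdot,y))\}.\tag{5}$$

**Theorem 5** (Exact error exponent). *In (i) and (ii), let $\Gamma$ have positive entries.*

*(i) Let $0<c<\mathcal I_\Gamma(\mu)$. For suitable $r$ and $g$, the test that rejects when $\sum_t\{g(X_t,R_t)-\Lambda_r(g(\cdot,R_t))\}\ge cT$ has level $e^{-cT}$ for every $T$, and its power tends to one.*

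*(ii) Let $c>\mathcal I_\Gamma(\mu)$. The power of every sequence of tests with level $e^{-cT}$ tends to zero.*

*(iii) If $\Gamma$ is the identity, every test of level $\alpha$ has power at most $\alpha\max_{x,y}\mu(x\mid y)/p(x)$, for every $T$.*

*Parts (ii) and (iii) hold even if the level is required only for null MDPs in which the first coordinate of $Z$ is sufficient and the transition kernel dominates some positive multiple of the stationary law.*

The MDPs in the last sentence are all exponentially $\beta$-mixing. Part (iii) therefore shows that exponential mixing at an unknown rate does not permit a uniformly valid, consistent test. In particular, estimating $K$ from the trajectory cannot provide one without further assumptions.

**Corollary 2.** *Let $X,R\in\{-1,1\}$ and $\mu(x,y)=(1+\theta xy)/4$. Let $\Gamma$ flip its input with probability $(1-\rho)/2$, where $0<\rho<1$, and put $\kappa=(1+\rho)/(1-\rho)$. As $\theta\to0$,*
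$$\mathcal I_\Gamma(\mu)=\frac{\theta^2}{2\kappa}+O(|\theta|^3).$$
*The tempered score $\phi_t=1+\theta X_tR_t$ attains this exponent to first order.*

Thus the power $1/\kappa$ in Theorem 1 cannot be increased. At weak signals, every valid test pays the factor $\kappa$, even when the data happen to be independent.

# Supplementary Materials

Section A contains the proofs. Section B gives two extensions and discusses the assumptions.

## A Proofs

For $\kappa>1$, put $r=2\kappa/(\kappa-1)$ and $r'=2\kappa/(\kappa+1)$. These exponents are conjugate, and they satisfy $s=1/r'=1/r+1/\kappa$ and $r'\le\kappa$. With norms taken conditionally on $Z_t$, (1) is equivalent to
$$\|\mathbb E\{f(\mathbf S_t)\mid\mathcal G_t\}\|_r\le\|f(\mathbf S_t)\|_{r'}\quad\text{for all }f\ge0.\tag{6}$$
Hölder's inequality gives (1) from (6). For the converse, take $F_1=\mathbb E(f\mid\mathcal G_t)^r$ and $F_2=f^{r'}$ with $f$ bounded, and use monotone convergence.

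By Jensen's inequality, (1) persists when $\kappa$ increases. The case $\kappa=1$ of Theorem 1 therefore follows from the case $\kappa>1$ and Fatou's lemma.

### A.1 Proof of Proposition 1

We condition on $Z_t$ throughout.

**Part (i).** Let $\varrho$ be the joint density of the history and $X_t$ relative to the product of their laws. For fixed $x$, it averages to one over histories and varies by a factor of at most $L$. Hence $\varrho\ge1/L$, and its values at fixed $x$ lie in an interval of length $L-1$.

Normalize $\mathbb EF_i=1$, and put $a_i=\mathbb E\sqrt{F_i}$ and $\Delta=1-a_1a_2$. The joint law is a mixture of the product law, with weight $1/L$, and another law with the same marginals. Applying Cauchy–Schwarz under the latter gives
$$\mathbb E\sqrt{F_1F_2}\le1-\Delta/L.$$

Next, $\mathbb E|F_i-1|\le2(1-a_i^2)^{1/2}$ by Cauchy–Schwarz. Since $F_1-1$ has mean zero, we may subtract from $\varrho$ the midpoint of its range at each $x$. This gives
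$$\mathbb E(F_1F_2)-1=\mathbb E\{(F_1-1)(F_2-1)\}\le\frac{L-1}2\,\mathbb E|F_1-1|\,\mathbb E|F_2-1|\le2(L-1)\Delta,$$
where we used $(1-a_1^2)(1-a_2^2)\le\Delta^2$.

Finally, $s=(1-1/\kappa)/2+1/\kappa$, so Hölder's inequality yields
$$\log\mathbb E(F_1F_2)^s\le\frac\Delta\kappa\Big\{-\frac{\kappa-1}L+2(L-1)\Big\}=0.$$

**Parts (ii) and (iii).** If $\rho=0$, then $X_t$ is conditionally independent of the history. Otherwise $r'=1+\rho$ and $r=1+1/\rho$, so $(r'-1)/(r-1)=\rho^2$.

We use the theorems of Bonami (1970) and Nelson (1973). Let $(U,X)$ be a pair of uniform signs, or a bivariate normal pair, with squared correlation at most $(r'-1)/(r-1)$. Then $\|\mathbb E\{f(X)\mid U\}\|_r\le\|f(X)\|_{r'}$.

For (iii), take $U=\mathbb E(X_t\mid\mathcal G_t)$, which determines the conditional law of $X_t$.

For (ii), write $f(x)=a+bx$. The variable $M=\mathbb E(X_t\mid\mathcal G_t)$ has mean zero and lies in $[-\rho,\rho]$. Convexity gives $\mathbb E|a+bM|^r\le(|a+b\rho|^r+|a-b\rho|^r)/2$, and Bonami's theorem then gives (6). ∎

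### A.2 Proof of Theorem 1

We first prove a lemma that will also be used for Theorems 5 and 6.

**Lemma 1.** *Let $\mathbf S_t=(X_t,Z_t)$ and auxiliary variables $D_t$ be such that $(D_t,\mathbf S_{t+1})$ is independent of the earlier history given $\mathbf S_t$. Let $\mathcal G_t$ be generated by $Z_t$ and $(\mathbf S_u,D_u)_{u<t}$. Fix any conjugate $r,r'\in(1,\infty)$. Let $\zeta_t\ge0$ be a function of $(\mathbf S_t,D_t,Z_{t+1})$, and put $c_t=\mathbb E(\zeta_t^{r'}\mid\mathbf S_t)^{1/r'}$. Suppose that*
$$\mathbb E\big[\mathbb E\{c_tf(\mathbf S_t)\mid\mathcal G_t\}^r\big]\le\mathbb Ef(\mathbf S_t)^r\quad\text{for all }t\text{ and }f\ge0.\tag{7}$$
*Then $\mathbb E\prod_{t<T}\zeta_t\le1$.*

*Proof.* Let $v_T=1$ and $v_t=\mathbb E(\zeta_t\cdots\zeta_{T-1}\mid\mathcal G_t)$. Since $\zeta_t$ is $\mathcal G_{t+1}$-measurable, $v_t=\mathbb E(\zeta_tv_{t+1}\mid\mathcal G_t)$. By the Markov property, $v_{t+1}$ is a function of $(\mathbf S_t,D_t,Z_{t+1})$. The Markov property and Hölder's inequality therefore give
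$$\mathbb E(\zeta_tv_{t+1}\mid\mathcal G_t,X_t)=\mathbb E(\zeta_tv_{t+1}\mid\mathbf S_t)\le c_tf(\mathbf S_t),\qquad f(\mathbf S_t):=\mathbb E(v_{t+1}^r\mid\mathbf S_t)^{1/r}.$$
By (7), $\mathbb Ev_t^r\le\mathbb Ef^r=\mathbb Ev_{t+1}^r$. Hence $\mathbb Ev_0\le(\mathbb Ev_0^r)^{1/r}\le1$. ∎

To prove Theorem 1, take $D_t=(A_t,R_t)$, $\zeta_t=\phi_t^{1/\kappa}$, and the exponents in (6). Since $r'\le\kappa$, Jensen's inequality gives $c_t^\kappa\le\mathbb E(\phi_t\mid\mathbf S_t)$. Conditionally on $Z_t$, we thus have $\|c_t\|_\kappa\le1$. By (6) and Hölder's inequality,
$$\|\mathbb E(c_tf\mid\mathcal G_t)\|_r\le\|c_tf\|_{r'}\le\|c_t\|_\kappa\|f\|_r\le\|f\|_r.\tag{8}$$
Raising to the power $r$ and averaging over $Z_t$ proves (7). ∎

### A.3 Proof of Theorem 2

#### A.3.1 Approximate Exchangeability

Fix a null $j$ and write a row as $(X,O)$, where $O=(Z,A,Y)$. The law of $X$ given $O$ is $p(\cdot\mid Z,A)$.

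Fix $i$, and let $\Xi$ collect the other $n-1$ sampled rows. For a value $\xi$ of positive probability, let $p_\xi(x\mid o)$ be the law of $X_i$ given $O_i=o$ and $\Xi=\xi$. Set $p_\xi=p$ where this is undefined. The fixed function $\phi^\xi=p_\xi/p$ satisfies the hypothesis of Theorem 1. Therefore
$$\mathbb P(\Xi=\xi)\,\mathbb E\Big\{\prod(\phi^\xi_t)^{1/\kappa}\ \Big|\ \Xi=\xi\Big\}\le1.$$
The index of row $i$ is uniform and independent of the trajectories and $\Xi$. Jensen's inequality thus gives
$$\frac{NT}\kappa\,\mathbb E\{\log\phi^\xi(X_i,O_i)\mid\Xi=\xi\}\le\log\frac1{\mathbb P(\Xi=\xi)}.$$
The entropy of $\Xi$ is at most $nh$. Averaging over $\xi$ bounds the conditional mutual information:
$$I(X_i;\Xi\mid O_i)\le\kappa nh/(NT).$$

Let $P$ be the law of the sampled rows. Let $P_j$ be the law obtained by redrawing every $X_i$ independently from $p(\cdot\mid Z_i,A_i)$. By the chain rule,
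$${\rm KL}(P\,\|\,P_j)=\sum_{i=1}^nI(X_i;X_{<i},O_{-i}\mid O_i)\le\epsilon:=\frac{\kappa n^2h}{NT}.\tag{9}$$
Append knockoffs to both laws using the same kernel. This leaves the divergence unchanged. Under $P_j$, the rows are independent given $O_1,\dots,O_n$, and each has the exact Model-X conditional law. Hence $P_j$ is invariant under swapping column $j$ with its knockoff.

#### A.3.2 Proof of Part (i)

Let $\tau_j$ be the threshold computed after replacing $W_j$ by $|W_j|$. Define
$$f_j^\pm=\frac{\mathbb I(\pm W_j\ge\tau_j)}{1+\#\{k\ne j:W_k\le-\tau_j\}}.$$
If $j$ is selected, then $\tau_j=\tau_+$. So the false discovery proportion is at most $q\sum_{j\text{ null}}f_j^+$.

We claim that $\sum_jf_j^-\le1$. Let $\mathcal J=\{j:W_j\le-\tau_j\}$, assume it is nonempty, and let $j_0$ minimize $\tau_j$ over $\mathcal J$. For $k\in\mathcal J$, both $W_k$ and $W_{j_0}$ are at most $-\tau_{j_0}$. Negating either one gives the same counts at every threshold up to $\tau_{j_0}$, so $\tau_k=\tau_{j_0}$. Each nonzero $f_j^-$ therefore has denominator at least $|\mathcal J|$, which proves the claim.

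For $0\le f\le1$, the triangle inequality in $L^2$ and (9) give
$$\big|(\mathbb E_Pf)^{1/2}-(\mathbb E_{P_j}f)^{1/2}\big|\le\Big\{\int(\sqrt{dP}-\sqrt{dP_j})^2\Big\}^{1/2}\le\sqrt\epsilon.$$
Swap invariance gives $\mathbb E_{P_j}f_j^+=\mathbb E_{P_j}f_j^-$. Thus $(\mathbb E_Pf_j^+)^{1/2}\le(\mathbb E_Pf_j^-)^{1/2}+2\sqrt\epsilon$ for every null $j$. Minkowski's inequality now yields $\sum_{j\text{ null}}\mathbb E_Pf_j^+\le(1+2\sqrt{d\epsilon})^2$. ∎

#### A.3.3 Proof of Part (ii)

Let the reward be zero, and let the state consist of $\lceil1/q\rceil$ independent blocks $(X_t,C_t,C_t)$. Within a block, the $X_t$ are i.i.d. uniform signs, $C_0$ is uniform modulo $2T+1$, and $C_{t+1}=C_t+X_t$ modulo $2T+1$.

Each $X_t$ is independent of $\mathcal G_t$, and each copy of $C_t$ is constant given the other. Hence $\kappa=1$. Exact knockoffs are $(\widetilde X_t,C_t,C_t)$, with fresh signs $\widetilde X_t$.

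For times $t_1<\dots<t_n$, put $K_i=t_{i+1}-t_i$. The sums $\Sigma_i=\sum_{t_i\le t<t_{i+1}}X_t$ can be read from the sampled counters. Give each counter the statistic zero, and give each sign variable the statistic
$$W=\sum_{i<n}(X_{t_i}-\widetilde X_{t_i})\,\Sigma_i/K_i.$$
The flip-sign property holds. The summands are independent, with means $1/K_i$ and second moments $2/K_i$. Since $\sum_i1/K_i\ge(n-1)^2/T$, Chebyshev's inequality gives $\mathbb P(W\le0)\le2T/(n-1)^2$.

With probability at least $1-dT/(n-1)^2$, all $\lceil1/q\rceil$ of these statistics are positive. The filter then selects all the sign variables, and all of them are null. ∎

### A.4 Proofs of Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* If $\widehat G\not\subseteq G$, consider the first variable added from outside $G$. It was added by a passing rule with $J\subseteq G$ and $j\notin G$. By validity, Theorem 1 and Markov's inequality, each such rule passes with probability at most $\alpha w$. Summing over rules completes the proof. ∎

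*Proof of Theorem 4.* For each rule in Condition 3, apply Theorem 1 to $\phi_t^{-1/2}/\mathbb E(\phi_t^{-1/2}\mid Z_t,A_t)$. With probability at least $1-\delta/d_0$,
$$\sum\log\phi_t\ge I(\phi)-2\kappa\log(d_0/\delta).$$
All $d_0$ rules therefore pass with probability at least $1-2\delta$. On that event, induction on $i$ gives $G_{\rm M}\subseteq\widehat G$. Theorem 3 gives the reverse inclusion. ∎

*Proof of Corollary 1.* Consider an edge with $|B^{(a)}_{j,l}|\ge\theta_0$. Since $2/(NT)\le\theta_0\le1$, the grid contains a $\lambda$ with the sign of $B^{(a)}_{j,l}$ and $\theta_0/8<|\lambda|\le\theta_0/4$.

Put $\sigma_t^2=\mathbb I(A_t=a){\rm Var}(X_t\mid Z_t,A_t)$. We have $|\phi_t-1|\le1/2$, and $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. Hence
$$\mathbb E(\phi_t^{-1/2}\mid Z_t,A_t)^2\le\mathbb E(\phi_t^{-1}\mid Z_t,A_t)\le1-(\lambda B^{(a)}_{j,l}-2\lambda^2)\sigma_t^2\le1-\theta_0^2\sigma_t^2/16.$$
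On the assumed event, this gives
$$I(\phi)\ge\theta_0^2v_0NT/16=3\kappa\log\{1/(\alpha w)\}.$$
Order $G_{\rm M}$ by distance to the reward along such edges. Condition 3 then holds with $\delta=\alpha$. ∎

### A.5 Proof of Theorem 5

***Outline.*** Part I proves (i). Part II rewrites (5) as a minimum. Part III turns the minimizer into a stationary chain, and Part IV shows that this chain imitates the alternative with probability about $e^{-T\mathcal I_\Gamma(\mu)}$. Part V hides the chain in a null MDP and concludes.

***Part I: Achievability.*** Extend a null process one step backward by stationarity. Since $\Gamma$ is invertible and $X_t$ has law $p$ given $Z_t$, the law of $U_t$ given $Z_t$ is $\pi$.

Under the null, $R_t$ is independent of $(X_t,U_t)$ and the history given $Z_t$. So $U_t$ still has law $\pi$ given $(Z_t,R_t)$. Likewise, $X_t$ has law $\Gamma(U_t,\cdot)$ given $(Z_t,R_t,U_t)$ and the history.

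Apply Lemma 1 to the Markov chain $(\mathbf S_t,R_t)$, with $(Z_t,R_t)$ in the role of $Z_t$ and
$$\zeta_t=c_t=\exp\{g(X_t,R_t)-\Lambda_r(g(\cdot,R_t))\}.$$
Conditioning also on $U_t$ can only increase the left side of (7). The definition of $\Lambda_r$ then gives (7). Markov's inequality proves the claim about the level.

Choose $r$ and $g$ so that the sum in (5) exceeds $c$. The law of large numbers then proves the claim about the power.

***Part II: Duality.*** For a law $Q$ of $(U,X)$, define the continuous functions
$$k(Q)=\mathbb E_Q\log\frac{Q(X\mid U)}{\Gamma(U,X)},\qquad b(Q)={\rm KL}(Q_U\|\pi)-{\rm KL}(Q_X\|p).$$
Let $\nu(u,x)=\pi(u)\Gamma(u,x)$. By duality of norms, $e^{\Lambda_r(g)}$ is the maximum of $\mathbb E_\nu\{f_1(U)e^{g(X)}f_2(X)\}$ over $f_1,f_2\ge0$ with $\|f_1\|_{L^{r'}(\pi)}=\|f_2\|_{L^r(p)}=1$. The Gibbs variational formula gives
$$\log\mathbb E_\nu(f_1e^gf_2)=\max_Q\big\{\mathbb E_Q(\log f_1+g+\log f_2)-{\rm KL}(Q_U\|\pi)-k(Q)\big\}.$$
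For fixed $Q$, the maxima of $\mathbb E_Q\log f_1$ and $\mathbb E_Q\log f_2$ are ${\rm KL}(Q_U\|\pi)/r'$ and ${\rm KL}(Q_X\|p)/r$. Therefore $\Lambda_r(g)=\max_Q\{\mathbb E_Qg-k(Q)-b(Q)/r\}$, and
$$\mathcal I_\Gamma(\mu)=\sup_{r,g}\ \min_{(Q^y)_y}\sum_y\mu(y)\Big[\sum_xg(x,y)\{\mu(x\mid y)-Q^y_X(x)\}+k(Q^y)+\frac{b(Q^y)}r\Big].$$

The objective is affine in $(g,1/r)$. It is also affine in the finite-dimensional vector $(Q^y_X,k(Q^y),b(Q^y))_y$, which ranges over a compact set. Replacing this set by its convex hull does not change the minimum, and the minimax theorem then lets us exchange the supremum and the minimum.

After the exchange, the supremum over $g$ is infinite unless the averaged $X$-marginals equal $\mu(\cdot\mid y)$. The supremum over $1/r\in(0,1)$ takes the positive part of the averaged $b$.

A minimizer is a finite convex combination. We thus obtain a finite set of labels $\omega$, with probabilities $\lambda(\omega)$, reward values $y(\omega)$ and laws $Q^\omega$, that have two properties:

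- If $\Omega\sim\lambda$ and $(U,X)\sim Q^\Omega$, then $(X,y(\Omega))\sim\mu$.
- With $\bar k=\sum_\omega\lambda(\omega)k(Q^\omega)$ and $\bar b=\sum_\omega\lambda(\omega)b(Q^\omega)$, we have $\mathcal I_\Gamma(\mu)=\bar k+\max(\bar b,0)$.

***Part III: A chain with a reserve.*** Define
$$a(\omega,x)=\log\frac{Q^\omega_X(x)}{p(x)},\qquad a'(\omega,u)=\log\frac{Q^\omega_U(u)}{\pi(u)},$$
allowing the value $-\infty$. Let $C>0$ be an upper bound for both functions.

The chain has states $(\Omega,V,X)$ with initial law $\lambda\otimes{\rm Exp}(1)\otimes p$. Its *reserve* is $H=V+a(\Omega,X)$. One transition proceeds as follows.

1. Draw $\Omega'\sim\lambda$ independently of the past.
2. If $H\ge C$, draw $U'\sim Q^{\Omega'}_U$ and set $V'=H-a'(\Omega',U')$.
3. If $H<C$, draw $(V',U')$ from ${\rm Exp}(1)\otimes\pi$ conditioned on $V'+a'(\Omega',U')<C$.
4. Draw $X'\sim\Gamma(U',\cdot)$.

We check that this chain is stationary. Given $\Omega=\omega$, the density of $(H,X)$ at $(\eta,x)$ with $\eta\ge C$ is
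$$e^{-\{\eta-a(\omega,x)\}}p(x)=e^{-\eta}Q^\omega_X(x).$$
So $H$ has density $e^{-\eta}$ on $[C,\infty)$.

In the same way, under ${\rm Exp}(1)\otimes\pi$ the pair $(V'+a'(\omega',U'),U')$ has density $e^{-\eta}Q^{\omega'}_U(u)$ for $\eta\ge C$. Step 2 produces exactly this part of ${\rm Exp}(1)\otimes\pi$, which has mass $e^{-C}$. Step 3 produces the rest. Hence $(V',U')\sim{\rm Exp}(1)\otimes\pi$ given $\Omega'$, and stationarity follows from $\pi\Gamma=p$.

***Part IV: Change of measure.*** Start the chain at time $-1$, and let $\mathbf P$ be the law of $H_{-1}$ and $(\Omega_t,U_t,X_t)_{0\le t\le T}$. Fix $\varepsilon>0$ and put $\eta_0=C+T\{\max(\bar b,0)+\varepsilon\}$.

Define a second law $\mathbf Q$ as follows. Let $H_{-1}-\eta_0\sim{\rm Exp}(1)$. Independently, let the triples be i.i.d. with $\Omega_t\sim\lambda$ and $(U_t,X_t)\sim Q^{\Omega_t}$. Under $\mathbf Q$, the pairs $(X_t,y(\Omega_t))$ are i.i.d. with law $\mu$.

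Let $\mathcal E$ be the event that both of the following hold:
$$H_{-1}+\sum_{u=0}^t\{a(\Omega_u,X_u)-a'(\Omega_u,U_u)\}\ge C\quad\text{for all }t\le T,$$
$$\sum_{t=0}^T\log\frac{Q^{\Omega_t}(X_t\mid U_t)}{\Gamma(U_t,X_t)}\le T(\bar k+\varepsilon).$$
Under $\mathbf Q$, the summands are bounded and i.i.d., with means $-\bar b$ and $\bar k$ respectively. The strong law of large numbers gives $\mathbf Q(\mathcal E)\to1$.

Along any path in $\mathcal E$ that lies in the support of $\mathbf Q$, the chain always uses step 2. On such paths the two laws differ only in the initial reserve and in step 4. Therefore
$$\frac{d\mathbf Q}{d\mathbf P}=e^{\eta_0}\prod_{t=0}^T\frac{Q^{\Omega_t}(X_t\mid U_t)}{\Gamma(U_t,X_t)}\le\exp\{C+T(\mathcal I_\Gamma(\mu)+2\varepsilon)\}\quad\text{on }\mathcal E.\tag{10}$$

***Part V: Hiding the chain.*** Fix an integer $m$ and keys $\xi_0,\dots,\xi_{m-1}\in[0,1)$. Write $z=(i+u)/m$, with integer cell $i$ and offset $u\in[0,1)$. The map $z\mapsto(u+\xi_i)\bmod1$ preserves the uniform law. Composing it with a quantile function of $\lambda$ gives a decoder for $\Omega$. A second set of keys and the exponential quantile function give a decoder for $V$.

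At each time, draw the two coordinates of $Z_t$ as follows. Choose their cells uniformly, and then choose their offsets uniformly among those that decode to $\Omega_t$ and $V_t$. Set $R_t=y(\Omega_t)$.

For every choice of keys, this is a stationary MDP with law $p\otimes{\rm Uniform}$ and noise channel $\Gamma$. The first coordinate of $Z_t$ is independent of the past and determines the reward. That coordinate is therefore sufficient, and the MDP is null.

Now draw all keys independently and uniformly. With probability at least $1-(T+1)^2/m$, neither coordinate repeats a cell. On that event, the offsets are i.i.d. uniform and independent of the hidden chain.

Let $\psi$ be a test of level $\alpha$, and let $\bar\psi$ be its average over independent uniform $Z_0,\dots,Z_T$. Averaging the level constraint over the keys and letting $m\to\infty$ gives $\mathbb E_{\mathbf P}\bar\psi\le\alpha$. The power of $\psi$ equals $\mathbb E_{\mathbf Q}\bar\psi$. By (10),
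$$\mathbb E_{\mathbf Q}\bar\psi\le\mathbf Q(\mathcal E^c)+\alpha\exp\{C+T(\mathcal I_\Gamma(\mu)+2\varepsilon)\}.$$
Taking $\alpha=e^{-cT}$ and $2\varepsilon<c-\mathcal I_\Gamma(\mu)$ proves (ii).

For (iii), let the labels be the reward values, with $\lambda(y)=\mu(y)$. Under $Q^y$, let $U=X\sim\mu(\cdot\mid y)$. Then $a=a'$, and we may take $e^C=\max_{x,y}\mu(x\mid y)/p(x)$. A reserve that starts at or above $C$ never changes. With $\eta_0=C$ we obtain $\mathbf Q\le e^C\mathbf P$, so the power is at most $e^C\alpha$.

For the last assertion, modify each null MDP so that, with probability $\varepsilon'$ at each step, $(U_{t+1},Z_{t+1})$ is drawn afresh from $\pi\otimes{\rm Uniform}$. This preserves the stationary law and the sufficient coordinate. It changes the law of the data by at most $T\varepsilon'$ in total variation. Letting $\varepsilon'\to0$ completes the proof. ∎

### A.6 Proof of Corollary 2

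Take $g(x,y)=\kappa^{-1}\log(1+\theta xy)$ and $r=1+1/\rho$. Bonami's theorem and the calculation in (8) give $\Lambda_r(g(\cdot,y))\le0$. Hence
$$\mathcal I_\Gamma(\mu)\ge\kappa^{-1}\mathbb E_\mu\log(1+\theta XR)=\theta^2/(2\kappa)+O(\theta^4).$$
The middle expression is the exponent of the tempered score.

For the upper bound, use the following $Q^y$ in Part II. Let $U$ have mean $\theta y$. With probability $\rho$ set $X=U$, and otherwise let $X$ be an independent copy of $U$. Then $Q^y_X=\mu(\cdot\mid y)$ and $b(Q^y)=0$.

The conditional mean of $X$ given $U$ is $\rho U+(1-\rho)\theta y$ under $Q^y$, and it is $\rho U$ under $\Gamma$. A Taylor expansion gives
$$k(Q^y)=\frac{(1-\rho)^2\theta^2}{2(1-\rho^2)}+O(|\theta|^3)=\frac{\theta^2}{2\kappa}+O(|\theta|^3).\qquad∎$$

## B Extensions and Discussions

### B.1 Extension I: A Weaker Noise Condition

A continuous variable that is carried forward unchanged with positive probability can have infinite innovation index. The next result covers such a variable if it is redrawn from a fixed law with probability $\gamma$. It also covers any bounded nonlinear drift plus independent Gaussian noise.

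**Theorem 6.** *Suppose that, for each $t$ and each value of $Z_t$, the conditional laws of $X_t$ under any two histories are within total variation $1-\gamma$, where $\gamma>0$. Then the scores of Theorem 1 satisfy*
$$\mathbb E\prod_{t<T}\Big\{\frac{\phi_t}{\gamma+(1-\gamma)\phi_t}\Big\}^{1/2}\le1.$$

*Proof.* Condition on $Z_t$. The operator $\mathsf Mu=\mathbb E\{\mathbb E(u\mid\mathcal G_t)\mid X_t\}$ is a positive semidefinite, self-adjoint Markov operator. It contracts oscillations by the factor $1-\gamma$.

For bounded, centered $u$ of unit norm, the spectral theorem gives $\langle u,\mathsf Mu\rangle\le\langle u,\mathsf M^nu\rangle^{1/n}$. Letting $n\to\infty$ shows that $\langle u,\mathsf Mu\rangle\le1-\gamma$. Hence, for all $u\ge0$,
$$\mathbb E\{\mathbb E(u\mid\mathcal G_t)^2\}\le\gamma(\mathbb Eu)^2+(1-\gamma)\mathbb Eu^2.\tag{11}$$

Apply Lemma 1 with $r=2$ and with $\zeta_t$ equal to the displayed factor. Put $\bar\phi=\mathbb E(\phi_t\mid\mathbf S_t)$ and $D=\gamma+(1-\gamma)\bar\phi$. By concavity, $c_t^2\le\bar\phi/D$.

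For $u=f\sqrt{\bar\phi/D}$, Cauchy–Schwarz and $\mathbb E\bar\phi\le1$ give $(\mathbb Eu)^2\le\mathbb E(f^2/D)$. The right side of (11) is therefore at most $\mathbb Ef^2$, which proves (7). ∎

Theorem 3 remains true under this condition if a rule passes when the product in Theorem 6, taken over all transitions, reaches $1/(\alpha w)$.

### B.2 Extension II: Unknown Covariate Laws

Suppose the covariate law of variable $j$ is known only to lie in a family $\mathcal P_j$. As in universal inference (Wasserman et al., 2020), let a rule pass only if it passes under every member of $\mathcal P_j$. Theorem 3 is unchanged, because such a rule passes under the true law $p$.

For likelihood ratio scores and finite families, the loss of power is explicit. Apply Theorem 1 to $p'/p$ for each $p'\in\mathcal P_j$. With probability at least $1-\delta/d_0$,
$$\max_{p'\in\mathcal P_j}\sum\log(p'/p)\le\kappa\log(d_0|\mathcal P_j|/\delta).$$
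If this term is added to the threshold in Condition 3, and the rules there use such scores, Theorem 4 holds with $3\delta$ in place of $2\delta$. The reward may serve as the response in (4) provided that null variables do not affect its conditional distribution. No external dataset is needed.

### B.3 Discussion: Scope of the Assumptions

A bound on $\kappa$ and a bound on the mixing time are different assumptions, and neither implies the other. The analyst must supply $\kappa$, or $\gamma$ for Theorem 6. Theorem 5(iii) shows that some quantitative knowledge of the dependence is unavoidable.

A variable that is an exact lagged copy of another receives no fresh noise, so our guarantees generally do not apply to testing it. Such variables may still appear in $Z_t$. Finally, the exact exponent in Theorem 5 concerns i.i.d. alternatives. We do not claim that it is optimal against dependent alternatives.
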